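# On Last-Iterate Convergence in Near-Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game that is $\delta$-close to a potential game, *mirror descent (MD)* is known to reach an approximate Nash equilibrium. We ask whether it stays there. For smooth regularizers, the long-run average of the Nash gap is $O(\delta)$, with constants polynomial in the number of actions. We show that the last iterate is far more fragile. In two-player games with $m$ actions each, the worst-case limit superior of the gap is $2^{\Theta(m)}\sqrt{\delta}$, until that quantity reaches an inverse polynomial in $m$. Both the square root and the exponential factor are necessary, however small the learning rate. In particular, adding a zero-sum game of size $2^{-\Omega(m)}$ to an identical-interest game can make projected gradient ascent leave the set of $1/\mathrm{poly}(m)$-equilibria infinitely often. The $\sqrt\delta$ upper bound extends to any number of players. In polymatrix games, the exponential fragility occurs for arbitrary smooth regularizers and on open sets of games and initializations. Finally, with the entropic regularizer the gap can remain constant for arbitrarily small $\delta$.

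## 1 Introduction

Potential games [MS96] are among the few multiplayer games in which the day-to-day behavior of simple learning rules is understood. Exact potential structure is destroyed by almost any change in the payoffs, so it matters whether these guarantees survive small perturbations. Candogan, Ozdaglar, and Parrilo [COP13] developed *near-potential games* for this purpose. They showed that in a $\delta$-near-potential game, better-response dynamics eventually stay among the $\delta h$-equilibria, where $h$ is the number of action profiles. For two players with $m$ actions each, the bound is $m^2\delta$.

Anagnostides, Panageas, Farina, and Sandholm [APFS22, Theorem 4.10] gave a counterpart for mirror descent with smooth regularizers: the potential increases whenever the current profile is not an $O(\sqrt\delta)$-equilibrium. The dynamics must therefore visit approximate equilibria again and again. But the potential may decrease during these visits, and the theorem does not limit what the accumulated losses can do. This leads to our question:

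*In a near-potential game, how far from equilibrium can mirror descent be at arbitrarily late times?*

### 1.1 Overview of our Contributions

Our main result answers this question for two-player games. Consider projected gradient ascent with any learning rate $\eta\le 1/(2m)$, and take the worst case over all $\delta$-near-potential $m\times m$ games and all initializations. For large $m$ and every $\delta\in(0,1]$,
$$
\min\{2^{m/400}\sqrt\delta,\ m^{-5}\}\ \le\ \sup\ \limsup_{t\to\infty}\operatorname{gap}(x^{(t)})\ \le\ 44\,m^{3/4}\,2^{m}\sqrt\delta .
$$
Gradient ascent is thus exponentially less robust than better-response dynamics. By contrast, the long-run *average* gap is only $O(\sqrt m\,\delta)$ (Proposition 3.1). The large gaps come in rare bursts that never stop recurring.

The upper bound (Theorem 3.2) holds for any number of players, who may use different smooth regularizers. Its constant does not depend on the payoffs or the learning rate. Smoothness is needed, since multiplicative weights can keep a constant gap forever (Proposition 3.4).

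The lower bound (Theorem 4.2) is our main technical contribution. We build a gear train out of pairwise common-interest games. A tiny zero-sum game turns the first wheel, and each later wheel moves more slowly and with greater force. The last wheel flips a bistable switch, which converts a force $\beta$ into a utility difference of order $\sqrt\beta$.

The two-player example relies on exact symmetry between the players. When each wheel is a separate player, the exponential amplification needs no symmetry and survives perturbations (Theorem 4.1).

### 1.2 Further Related Work

Mirror descent in a near-potential game is a biased gradient method for the potential. The closest result to our upper bound is due to Tadić and Doucet [TD17]. For unconstrained gradient search on an analytic objective, they bound the limit superior of the gradient norm by the square root of the bias, with a constant that depends on the objective. We borrow their idea of controlling the oscillation of the objective through its near-critical values, which builds on Yomdin's work [Yom83]. Bolte, Le, Moulines, and Pauwels [BLMP24] treat semialgebraic objectives, with an exponent that depends on the objective. Our upper bound is uniform over all games of a given size. In our lower bounds the bias is itself a fixed game.

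Exponentially long improvement paths are classical in local search [SY91], and follow the regularized leader can take exponentially long to reach an equilibrium of an exact potential game [APPS26]. Those results concern the time before convergence. Ours concern behavior that persists forever, for an algorithm that finds an approximate equilibrium in polynomial time. Bichler et al. [Bic+25] study how convergence varies with the distance from a potential game.

## 2 Preliminaries

**Conventions.** Subscripts index players and superscripts index time. The norm $\|\cdot\|$ is Euclidean.

**Normal-form games.** Player $i\in[n]$ has a finite action set $\mathcal A_i$ and a utility $u_i:\prod_j\mathcal A_j\to[-1,1]$. We write $d=\sum_i|\mathcal A_i|$ and $\mathcal X=\prod_i\Delta(\mathcal A_i)$. For $x\in\mathcal X$, let $\mathbf u_i(x)=(u_i(a,x_{-i}))_{a\in\mathcal A_i}$, and let $\mathbf u(x)\in\mathbb R^d$ concatenate these vectors. The *Nash gap* is
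$$
\operatorname{gap}(x)=\max_{i}\Big(\max_{a\in\mathcal A_i}u_i(a,x_{-i})-u_i(x)\Big).
$$
A profile is *$\epsilon$-well-supported* if every action played with positive probability is within $\epsilon$ of a best response. Its gap is then at most $\epsilon$. In a *polymatrix* game each utility is a sum of pairwise terms, so $\mathbf u$ is affine. Every two-player game is polymatrix.

**Definition 2.1** (Near-potential game [COP13]). A game is *$\delta$-near-potential*, for $\delta\in(0,1]$, if there is a function $\Phi$ on action profiles such that, for all $i$, $a$, and $a_i'$,
$$
\big|\,u_i(a)-u_i(a_i',a_{-i})-\Phi(a)+\Phi(a_i',a_{-i})\,\big|\le\delta .
$$
We extend $\Phi$ multilinearly to $\mathcal X$.

**Mirror descent.** From an arbitrary $x^{(0)}\in\mathcal X$, the players update simultaneously by
$$
x_i^{(t+1)}=\operatorname*{arg\,max}_{x_i\in\Delta(\mathcal A_i)}\Big\{\eta\langle \mathbf u_i(x^{(t)}),x_i\rangle-D_{\mathcal R_i}(x_i,x_i^{(t)})\Big\},\tag{MD}
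$$
where $D_{\mathcal R_i}$ is the Bregman divergence of $\mathcal R_i$. We call a regularizer *$G$-smooth*, for $G\ge1$, if it is $1$-strongly convex and has a $G$-Lipschitz gradient. Projected gradient ascent is the case $\mathcal R_i=\frac12\|\cdot\|^2$, with $G=1$.

## 3 Upper Bounds with the Potential Method

We begin with the typical iterate. The standard analysis of biased gradient methods already improves the $O(\sqrt\delta)$ accuracy of [APFS22] to $O(\delta)$.

**Proposition 3.1.** *Suppose that the players of a $\delta$-near-potential game follow (MD) with $G$-smooth regularizers and $\eta\le1/d$. Then*
$$
\frac1T\sum_{t=1}^T\operatorname{gap}(x^{(t)})^2\le 9G^2\Big(d\delta^2+\frac{12n}{\eta T}\Big).
$$

To control every late iterate, we must bound how much potential the dynamics can lose. A loss occurs only at a near-critical point of $\Phi$ on some face of $\mathcal X$, and the values of $\Phi$ at such points form a set of small measure.

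**Theorem 3.2** (Last-iterate bound). *In the setting of Proposition 3.1,*
$$
\limsup_{t\to\infty}\operatorname{gap}(x^{(t)})\le 26\,G\,d^{3/4}\sqrt{N\delta},
$$
*where $N$ depends only on $n$ and $d$. For polymatrix games one can take $N=2^d$.*

**Remark 3.3** (A fixed potential). If $\Phi$ is a fixed sum of pairwise terms and $\delta\to0$, the bound improves to $C\delta$, with $C$ depending on $\Phi$ and $G$ (see Appendix A). The worst-case potential in our two-player lower bound must therefore vary with $\delta$.

For non-smooth regularizers, even the best iterate can fail.

**Proposition 3.4.** *For every $\delta\in(0,\frac14]$ and $\eta\in(0,1]$, there is a $\delta$-near-potential $2\times2\times5$ game in which multiplicative weights (MD with the negative entropy) has $\operatorname{gap}(x^{(t)})\ge\frac15$ for all $t$, from a nonempty open set of fully mixed initializations.*

## 4 Lower Bounds

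Both of our lower bounds come from one construction.

### 4.1 The Gear Train

Fix a large integer $k$ and a number $\beta\in(0,k^{-3}]$. Set
$$
\beta_j=(2/3)^{k-1-j}\beta\quad(2\le j\le k-1),\qquad \zeta=2\beta_2,\qquad \gamma=\sqrt\beta .
$$
There are $k$ *wheels*, each with positions in $\mathbb Z_{100}$. Let $\langle z\rangle\in\{-50,\dots,49\}$ be the representative of $z$ modulo $100$. Wheels $j$ and $j+1$ are joined by a gear of ratio $q_j$, where $q_1=q_{k-1}=1$ and $q_j=2$ otherwise. Position $a$ of wheel $j$ and position $b$ of wheel $j+1$ *clash* unless
$$
\langle a-q_jb\rangle\in\{0,\dots,q_j\}.
$$
This slack lets the wheels advance one at a time without clashing.

A state $y$ consists of masses $y_j(a)\ge0$ on the positions and two *switch* coordinates $w_1,w_2\ge0$. Let $\mu_j=\sum_ay_j(a)$ and $\bar\mu=\frac1k\sum_j\mu_j$. Define
$$
\begin{aligned}
P(y)&=\sum_{j<k}\ \sum_{(a,b)\text{ clash}}y_j(a)y_{j+1}(b)+\tfrac12\sum_j(\mu_j-\bar\mu)^2,\\
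S_j(y)&=\sum_{a,b}\langle a-q_jb\rangle\,y_j(a)y_{j+1}(b),\qquad\qquad \alpha(y)=\sum_a0.06\,|\langle a\rangle|\,y_k(a),\\
W(y)&=\gamma\alpha w_1+\gamma(3\mu_k-\alpha)w_2-\tfrac12(w_1^2+w_2^2)-2w_1w_2,\\
\Psi(y)&=-P(y)-\sum_{j=2}^{k-1}\beta_jS_j(y)+W(y).
\end{aligned}
$$
The homogeneous quadratic $\Psi$ serves as the potential. The only non-potential term is the antisymmetric matrix $\mathbf Z$, supported on the first two wheels and given by
$$
(\mathbf Zy)_1(a)=\sum_b\langle a-b\rangle y_2(b),\qquad(\mathbf Zy)_2(b)=-\sum_a\langle a-b\rangle y_1(a).
$$
Let $\mathbf M$ be the matrix with $\mathbf My=\nabla\Psi(y)+\zeta\mathbf Zy$.

The penalty $P$ keeps the gears engaged, and $\zeta\mathbf Z$ pushes the first two wheels forward. The term $-\beta_jS_j$ charges wheel $j$ an amount $\beta_j$ for advancing, and pays wheel $j+1$ an amount $q_j\beta_j$ for advancing. Every wheel gains from advancing, and the last one gains $\beta$, which is exponentially larger than $\zeta$.

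### 4.2 Polymatrix Games

First, omit the switch and let each wheel be a player. On edge $(j,j+1)$, both players receive $-1$ if their positions $a,b$ clash. For $j\ge2$, both also receive $-\beta_j\langle a-q_jb\rangle$. On the first edge, player 2 pays $\zeta\langle a-b\rangle$ to player 1. We divide all payoffs by $4$.

**Theorem 4.1.** *Fix $G\ge1$, let $n=k$ be sufficiently large, and take $\beta=n^{-3}$. The resulting game is $(2/3)^n$-near-potential. For any $G$-smooth regularizers and any $\eta\le1/d$, (MD) satisfies*
$$
\limsup_{t\to\infty}\operatorname{gap}(x^{(t)})\ge\frac1{5000\,n^3}
$$
*from a nonempty open set of initializations. The same holds for every game sufficiently close to this one.*

### 4.3 Two-Player Games

Next, give each of two players all $100k+2$ coordinates as actions, with payoff matrices $(\mathbf M/4,\mathbf M^\top/4)$. This is an identical-interest game plus a zero-sum game of size $O(\zeta)$. The second term of $P$ spreads the probability evenly over the wheels, as in the Motzkin–Straus program [MS65].

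**Theorem 4.2.** *For every sufficiently large $m$ and every $\delta\in(0,1]$, there are a symmetric $\delta$-near-potential $m\times m$ game and a symmetric initialization such that, for every $\eta\le1/(2m)$, projected gradient ascent satisfies*
$$
\limsup_{t\to\infty}\operatorname{gap}(x^{(t)})\ge\min\{2^{m/400}\sqrt\delta,\ m^{-5}\}.
$$

Fixing $m$ shows that the exponent $\frac12$ in Theorem 3.2 is optimal. Taking $\delta=2^{-m/200}$ gives a trajectory whose long-run average gap is exponentially small, while the limit superior of its gap is at least $m^{-5}$. We do not know whether the two-player bound also holds on an open set of games.

## A Proofs from Section 3

Let $r_t=\|x^{(t+1)}-x^{(t)}\|/\eta$ and $\sigma=\delta\sqrt d/2$. Since utilities lie in $[-1,1]$, the map $\mathbf u$ is $d$-Lipschitz and the gap is $2\sqrt d$-Lipschitz.

By Definition 2.1, the coordinates of $\mathbf u_i(x)-\nabla_i\Phi(x)$ lie in an interval of length $\delta$. So the projection of $\mathbf u(x)-\nabla\Phi(x)$ onto the direction space of $\mathcal X$ has norm at most $\sigma$.

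**Lemma A.1.** *In the setting of Proposition 3.1, for every $t$:*

1. *$\Phi(x^{(t+1)})-\Phi(x^{(t)})\ge\eta r_t(r_t/2-\sigma)$.*
2. *$\mathbf u(x^{(t+1)})$ is within $2Gr_t$ of the normal cone of $\mathcal X$ at $x^{(t+1)}$.*
3. *$x^{(t+1)}$ is $3Gr_t$-well-supported, and $\operatorname{gap}(x^{(t)})\le5Gr_t$.*

*Proof.* Write $\mathcal R=\sum_i\mathcal R_i$. Optimality in (MD) says that
$$
\xi=\mathbf u(x^{(t)})-\big(\nabla\mathcal R(x^{(t+1)})-\nabla\mathcal R(x^{(t)})\big)/\eta
$$
lies in the normal cone at $x^{(t+1)}$. By strong convexity, $\langle\mathbf u(x^{(t)}),x^{(t+1)}-x^{(t)}\rangle\ge\eta r_t^2$. Integrating $\nabla\Phi$ along the step gives
$$
\Phi(x^{(t+1)})-\Phi(x^{(t)})\ge\eta r_t^2-\tfrac d2\eta^2r_t^2-\sigma\eta r_t,
$$
which proves Item 1. Item 2 holds because $\|\mathbf u(x^{(t+1)})-\xi\|\le(G+\eta d)r_t$.

For each player, the supported actions maximize $\xi$. Hence $x^{(t+1)}$ is $2\sqrt2Gr_t$-well-supported. Finally, $\operatorname{gap}(x^{(t)})\le3Gr_t+2\sqrt d\,\eta r_t\le5Gr_t$. ∎

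*Proof of Proposition 3.1.* The range of $\Phi$ has length at most $n(2+\delta)\le3n$. Sum Item 1 using $r(r/2-\sigma)\ge r^2/4-\sigma^2$. This gives $\sum_{t<T}r_t^2\le12n/\eta+d\delta^2T$. Now apply $\operatorname{gap}(x^{(t+1)})\le3Gr_t$. ∎

For games that are not polymatrix, we use the following quantitative form of Sard's theorem.

**Theorem A.2** ([Yom83]; see [YC04, Chapter 1]). *Let $f$ be a polynomial of degree at most $n$ on $\mathbb R^p$, and let $B$ be a ball of radius $R$. For every $\epsilon>0$, the set $\{f(z):z\in B,\ \|\nabla f(z)\|\le\epsilon\}$ can be covered by $Y(p,n)$ intervals of length $\epsilon R$, where $Y(p,n)$ depends only on $p$ and $n$.*

*Proof of Theorem 3.2.* We first bound the eventual oscillation of the potential. For a face $F$ of $\mathcal X$, let $\Pi_F$ be the orthogonal projection onto its direction space, and let
$$
K_F=\{x\in F:\|\Pi_F\mathbf u(x)\|\le4G\sigma\}.
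$$
On $K_F$ we have $\|\Pi_F\nabla\Phi\|\le5G\sigma$. There are at most $2^d$ faces, each of diameter at most $\sqrt{2n}$.

In a polymatrix game $K_F$ is convex, so $\Phi(K_F)$ lies in one interval of length $5G\sigma\sqrt{2n}$. In general, we apply Theorem A.2 on the affine hull of $F$. Either way, $\bigcup_F\Phi(K_F)$ is covered by $N$ intervals of that length, with $N$ as in the statement.

Suppose that $\Phi$ decreases at step $t$. By Lemma A.1, $r_t<2\sigma$ and the decrease is at most $\eta\sigma^2/2\le\sigma/4$. Moreover, $x^{(t+1)}\in K_F$ for the face $F$ containing it in its relative interior, since $\Pi_F$ annihilates the normal cone there.

Every level strictly between $\liminf\Phi(x^{(t)})$ and $\limsup\Phi(x^{(t)})$ is crossed by a decreasing step. It therefore lies in one of the $N$ intervals, extended upward by $\sigma/4$. Thus
$$
\limsup_t\Phi(x^{(t)})-\liminf_t\Phi(x^{(t)})\le N\big(5G\sigma\sqrt{2n}+\sigma/4\big)\le4NGd\delta.\tag{1}
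$$

Next, we show that a large gap forces a large rise in the potential. Suppose that $g=\operatorname{gap}(x^{(t)})\ge40G\sigma$. At each step $s\ge t$ before the gap first falls below $g/2$, Lemma A.1 gives $r_s\ge g/(10G)$, and so
$$
\Phi(x^{(s+1)})-\Phi(x^{(s)})\ge\frac g{40G}\,\|x^{(s+1)}-x^{(s)}\| .
$$
As $\Phi$ is bounded, the gap does eventually fall below $g/2$. By then the iterates have traveled at least $g/(4\sqrt d)$, so $\Phi$ has risen by at least $g^2/(160G\sqrt d)$. Comparing with (1),
$$
\limsup_t\operatorname{gap}(x^{(t)})\le\max\Big\{40G\sigma,\ \sqrt{640\,NG^2d^{3/2}\delta}\Big\}\le26\,Gd^{3/4}\sqrt{N\delta}.\qquad∎
$$

*Proof of Remark 3.3.* Here $\nabla\Phi$ is affine, so $K_F^0=\{x\in F:\Pi_F\nabla\Phi(x)=0\}$ is a polytope on which $\Phi$ is constant. If it is empty, then $K_F$ is empty for small $\delta$.

Otherwise, we use Hoffman's bound [Hof52]: the distance to the solution set of a fixed feasible linear system is at most a constant times the residual. Every point of $K_F$ is then within $O(\delta)$ of $K_F^0$, and $\|\Pi_F\nabla\Phi\|=O(\delta)$ along the connecting segment. So $\Phi(K_F)$ has diameter $O(\delta^2)$. The decrease in one step is also $O(\delta^2)$. The right side of (1) becomes $O(\delta^2)$, and the rest of the proof is unchanged. ∎

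The next proof uses the energy function of [BP18] and the lack of forgetfulness identified in [Cai+24].

*Proof of Proposition 3.4.* Players 1 and 2 choose $a_1,a_2\in\{\pm1\}$. Player 3 chooses $0$ or a pair $(i,s)\in\{1,2\}\times\{\pm1\}$. Everyone receives $0$ in the first case and $\frac12(sa_i-\frac12)$ in the second. In addition, player 2 pays $\kappa a_1a_2$ to player 1, where $\kappa=\delta/2\le\frac18$. This game is $\delta$-near-potential.

Write $p_i=\mathbb E[a_i]=\tanh\theta_i$, $z_i=x_3(i,+)-x_3(i,-)$, and $\rho=1-x_3(0)$. The updates of the first two players are
$$
\theta_1\leftarrow\theta_1+\eta(\kappa p_2+z_1/2),\qquad\theta_2\leftarrow\theta_2+\eta(-\kappa p_1+z_2/2).
$$
The function $E=\log\cosh\theta_1+\log\cosh\theta_2$ is convex with $1$-Lipschitz gradient $(p_1,p_2)$. Its change in one step therefore lies between $-\eta\rho$ and $\eta\rho+2\eta^2\kappa^2$.

Start with $\theta_1,\theta_2\in(3,4)$, so that $4.5<E^{(0)}<8$, and with $\rho^{(0)}\le\frac12$. Suppose inductively that $\eta\sum_{\tau<t}\rho^{(\tau)}\le\frac12$. Then $E^{(t)}\ge4$ and $|\theta_i^{(t)}|\le10+2\eta^2\kappa^2t$. Summing the updates gives
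$$
\Big|\sum_{\tau<t}p_i^{(\tau)}\Big|\le\frac{15}{\eta\kappa}+\frac t4 .
$$
Player 3's update then yields $\rho^{(t)}\le2\rho^{(0)}e^{8/\kappa-\eta t/8}$. For small enough $\rho^{(0)}$, this closes the induction and keeps $\rho^{(t)}\le0.01$.

Since $E^{(t)}\ge4$, some $|p_i^{(t)}|$ is at least $\tanh2>0.96$. Player 3 can thus earn $0.23$, but earns at most $\rho^{(t)}/4$. ∎

## B Proofs from Section 4

Asymptotic notation in this appendix refers to $k\to\infty$. It is uniform in $\beta\le k^{-3}$, $\eta$, and $t$, and hidden constants depend only on $G$.

We analyze the two games together, absorbing the factor $\frac14$ in the payoffs into $\eta$.

- In the **polymatrix case**, $y=x$ and $w_1=w_2=0$. The utility vector $v(y)$ consists of the wheel coordinates of $\mathbf My$, plus a term $e(y)$. This term accounts for an arbitrary change of at most $\zeta/k^2$ in each unscaled payoff. It is $O(1)$-Lipschitz and satisfies $\|e\|\le\zeta/k$.
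- In the **two-player case**, symmetry makes both players use the same strategy $x^{(t)}$ at all times. The vector $y=kx$ follows projected gradient ascent on the simplex of total mass $k$, with $v(y)=\mathbf My$ and $e=0$. Here "well-supported" compares all coordinates of $v$.

The absolute row sums of $\nabla^2\Psi$ and $\mathbf Z$ are $O(1)$, and $\eta=O(1/k)$. Put $\Delta^{(t)}=y^{(t+1)}-y^{(t)}$ and $r_t=\|\Delta^{(t)}\|/\eta$. The proof of Lemma A.1 shows that $y^{(t+1)}$ is $3Gr_t$-well-supported and that
$$
\Psi(y^{(t+1)})-\Psi(y^{(t)})\ge\tfrac12\eta r_t^2-\zeta\langle\mathbf Zy^{(t)},\Delta^{(t)}\rangle-\tfrac\zeta k\,\eta r_t.\tag{2}
$$

### B.1 States of High Potential

Let $c_j(a)$ be the total mass on positions that clash with position $a$ of wheel $j$.

**Lemma B.1.** *If $\Psi(y)\ge-201\beta$, then $P(y)$ and $|\Psi(y)|$ are $O(\beta)$, while $w_1$, $w_2$, and $|\mu_j-1|$ are $O(\gamma)$. Moreover,*
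$$
v_j(a)=-(\mu_j-\bar\mu)-c_j(a)+O(\beta).\tag{3}
$$

*Proof.* We have $\sum_j\beta_j\le3\beta$, $|S_j|\le50\mu_j\mu_{j+1}$, and $W\le18\beta\mu_k^2-\frac14(w_1^2+w_2^2)$. Hence
$$
P+\tfrac14(w_1^2+w_2^2)\le-\Psi+168\,\beta\max_j\mu_j^2 .
$$
As $\mu_j\le k$, the right side is $O(1/k)$. Since $\bar\mu=1-(w_1+w_2)/k$, it follows that $\mu_j=1+o(1)$. Substituting this back gives the stated bounds. They in turn show that every term of $v_j(a)$ other than the derivative of $-P$ is $O(\beta)$. ∎

For such a state, call a position *heavy* if its mass is at least $1/200$. A heavy position has $c_j(a)\le200P=O(\beta)$, so no two heavy positions clash.

Let $a_j$ be a position of largest mass on wheel $j$. It is heavy. Working down from wheel $k$, we can choose integers $h_j\equiv a_j\pmod{100}$, called *heights*, such that
$$
0\le h_j-q_jh_{j+1}\le q_j\qquad(j<k).\tag{4}
$$
We will use two facts about heights.

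- **(H1)** A position of wheel $j$ that clashes with none of $a_1,\dots,a_k$ has an integer representative within $2$ of $h_j$, and within $1$ if $j=k$. For $j<k$ this follows from gear $j$. For $j=k$ it follows from $q_{k-1}=1$.
- **(H2)** If $|h-h_j|\le3$ and $|h'-h_{j+1}|\le3$, then $\langle h-q_jh'\rangle=h-q_jh'$, because $|h-q_jh'|\le11$.

The next lemma shows that the gears stay engaged and never jam.

**Lemma B.2.** *Suppose that $\Psi(y)\ge-201\beta$ and that $y$ is $\beta$-well-supported. Then $\Psi(y)\ge-200\beta$, and $y$ is not $(\zeta/6)$-well-supported.*

*Proof.* First, $\mu_j-\bar\mu=O(\beta)$ for every $j$. This is trivial in the polymatrix case. In the two-player case it follows by comparing (3) at the heavy positions $a_1,\dots,a_k$. Consequently $v_j(a_j)=O(\beta)$, and (3) gives $c_j(a)=O(\beta)$ for every supported position $a$. Both members of a supported clashing pair thus have mass $O(\beta)$, and so $P=O(k\beta^2)=o(\beta)$.

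If $w_1>0$, its utility $\gamma\alpha-w_1-2w_2$ is at least $-O(\beta)$. Since $\alpha\le3+o(1)$, we get $w_1+w_2\le4\gamma$. The same bound follows if $w_2>0$. Hence $W\ge-(w_1+w_2)^2\ge-16\beta$, and
$$
\Psi\ge-(150+16+o(1))\beta\ge-200\beta .
$$

For the second claim, we find a wheel that can advance. No supported position clashes with a heavy one, so we may represent the supported positions by integers as in (H1). By (H2), there is no wrap-around in the gear terms below.

Let $l_j$ be the smallest supported position of wheel $j$. Take the least $j<k$ with $l_j-q_jl_{j+1}<q_j$, or $j=k$ if there is none. We claim that $c_j(l_j+1)\le c_j(l_j)$.

- Let $h\ge l_{j+1}$ be a supported position of wheel $j+1$ that does not clash with $l_j$. Then $0\le l_j-q_jh<q_j$, so $h$ does not clash with $l_j+1$.
- Let $h\ge l_{j-1}$ be a supported position of wheel $j-1$ that does not clash with $l_j$. The minimality of $j$ gives $h-q_{j-1}l_j\ge q_{j-1}$, so equality holds. Again $h$ does not clash with $l_j+1$.

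This proves the claim. Apart from the contribution of $e$, the difference $v_j(l_j+1)-v_j(l_j)$ is therefore at least
$$
\begin{cases}
\zeta\mu_2, & j=1,\\
\zeta\mu_1-\beta_2\mu_3, & j=2,\\
2\beta_{j-1}\mu_{j-1}-\beta_j\mu_{j+1}, & 3\le j\le k-1,\\
\beta\mu_{k-1}-0.06\,\gamma(w_1+w_2), & j=k.
\end{cases}
$$
Recall that $\beta_2=\zeta/2$, $\beta_j=\frac32\beta_{j-1}$, $\mu_j=1+o(1)$, and $w_1+w_2\le4\gamma$. Each expression is thus at least $\zeta/5$. The term $e$ changes the difference by at most $2\zeta/k$, so it exceeds $\zeta/6$. ∎

### B.2 The Last Wheel Turns Forever

From now on we assume that $\Psi(y^{(0)})>-200\beta$. This is an open condition. It holds when every wheel has unit mass at position $0$ and $w_1=w_2=0$, since then $\Psi=0$.

**Lemma B.3.** *For all $t$, we have $\Psi(y^{(t)})\ge-200\beta$ and $r_t\ge\zeta/(18G)$. For every interval $I$ of steps,*
$$
\sum_{t\in I}\eta r_t^2=O\big(\beta+\zeta^2\eta|I|\big).\tag{5}
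$$

*Proof.* Suppose that $\Psi(y^{(t)})\ge-200\beta$. Then $\|\mathbf Zy^{(t)}\|=O(1)$, so (2) gives
$$
\Psi(y^{(t+1)})-\Psi(y^{(t)})\ge\eta r_t\big(r_t/2-O(\zeta)\big)\ge\eta\big(r_t^2/4-O(\zeta^2)\big).\tag{6}
$$
If $\Psi$ decreases, then $r_t=O(\zeta)$ and the decrease is $O(\zeta^2)$. Since $\zeta=o(\beta)$, Lemma B.2 applies to $y^{(t+1)}$ and gives $\Psi(y^{(t+1)})\ge-200\beta$. The first claim follows by induction.

By Lemma B.2, no iterate is $(\zeta/6)$-well-supported. Hence $3Gr_t>\zeta/6$. Finally, summing (6) and using $|\Psi|=O(\beta)$ gives (5). ∎

Applied to a single step, (5) gives $\|\Delta^{(t)}\|=O(\gamma)$. So the positions of largest mass at time $t+1$ were already heavy at time $t$. By (H1), they have representatives $h_j^{(t+1)}$ within $2$ of $h_j^{(t)}$, and within $1$ for $j=k$. By (H2), these representatives again satisfy (4). We fix this choice of heights along the trajectory.

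**Lemma B.4.** *We have $h_k^{(t)}\to\infty$, and $h_k^{(t)}\ge h_k^{(s)}-3$ whenever $t\ge s$.*

*Proof.* Let $\ell=\sum_{\tau=s}^{t-1}\eta r_\tau$. We first show that
$$
\sum_{\tau=s}^{t-1}\langle\mathbf Zy^{(\tau)},\Delta^{(\tau)}\rangle=2\big(h_1^{(t)}-h_1^{(s)}\big)+O(1+\ell/k).\tag{7}
$$
Only the first two wheels matter here. Put $\vartheta=\beta^{1/3}\le1/k$. For $j=1,2$, let $\hat y_j$ be the probability vector proportional to $[y_j-\vartheta]_+$. On the states under consideration, the map $y\mapsto\hat y$ is $O(1)$-Lipschitz, and $\varepsilon=y-\hat y$ has norm $O(\vartheta)$.

Any position in the support of $\hat y^{(\tau)}$ or $\hat y^{(\tau+1)}$ has mass at least $\vartheta/2$ in $y^{(\tau)}$. As $\vartheta/\beta\to\infty$, it clashes with no heavy position, so (H1) and (H2) apply to it. Let $H_j^{(\tau)}$ be the mean of the integer representatives under $\hat y_j^{(\tau)}$. We have $\langle a-b\rangle=a-b$ on these supports, and each $\hat y_j$ has unit mass. Therefore
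$$
\langle\mathbf Z\hat y^{(\tau)},\hat y^{(\tau+1)}-\hat y^{(\tau)}\rangle=\sum_{j=1,2}\big(H_j^{(\tau+1)}-H_j^{(\tau)}\big).
$$
This telescopes, and $H_1+H_2=2h_1+O(1)$. The rest of the left side of (7) is
$$
\sum_\tau\langle\mathbf Z\varepsilon^{(\tau)},\Delta^{(\tau)}\rangle+\sum_\tau\langle\mathbf Z\hat y^{(\tau)},\varepsilon^{(\tau+1)}-\varepsilon^{(\tau)}\rangle .
$$
The first sum is $O(\vartheta\ell)$. Summation by parts shows that the second is $O(\vartheta(1+\ell))$. This proves (7).

Now sum (2) and insert (7). By Lemma B.3, $\zeta\ell\le18G\sum_\tau\eta r_\tau^2$, so the terms of order $\zeta\ell/k$ can be absorbed. We obtain
$$
\frac14\sum_{\tau=s}^{t-1}\eta r_\tau^2\le O(\beta)+2\zeta\big(h_1^{(t)}-h_1^{(s)}\big).
$$
The left side tends to infinity with $t$, so $h_1^{(t)}\to\infty$. It is also nonnegative, so
$$
h_1^{(t)}\ge h_1^{(s)}-O(\beta/\zeta)=h_1^{(s)}-o(2^k).
$$
Iterating (4) gives $0\le h_1-2^{k-3}h_k<3\cdot2^{k-3}$. Both claims about the integer $h_k$ follow. ∎

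### B.3 Proof of Theorem 4.1

After scaling, the transfer on the first edge contributes at most $25\zeta$ in Definition 2.1, and the permitted perturbation contributes less than $\zeta$. For large $n$, we have $26\zeta=52\,n^{-3}(2/3)^{n-3}\le(2/3)^n$.

By Lemma B.4, there are infinitely many $t$ with $h_k^{(t+1)}=h_k^{(t)}+1$. Fix one and write $h=h_k^{(t)}$. At time $t$, positions $h$ and $h+1$ of wheel $k$ are both heavy. The only position of wheel $k-1$ that clashes with neither is $h+1$, so $a_{k-1}=h+1$. Let $\rho$ be the mass of wheel $k-1$ on its other positions.

By (3), those other positions have utility at most $-1/200+O(\beta)$, while position $h+1$ has utility $O(\beta)$. If $\rho\ge\beta/4$, player $k-1$ can therefore gain at least $\rho/300\ge\beta/1200$.

If instead $\rho<\beta/4$, then
$$
v_k(h+1)-v_k(h)\ge\beta(1-100\rho)-\rho-2\zeta/k\ge\beta/2 .
$$
As position $h$ is heavy, player $k$ can gain at least $\beta/400$. In both cases, the gap of the scaled game is at least $\beta/4800$. ∎

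### B.4 Proof of Theorem 4.2

The theorem follows from the next proposition by a choice of parameters.

**Proposition B.5.** *In the two-player case, $\limsup_t\operatorname{gap}(x^{(t)})\ge\gamma/(4k^3)$.*

*Proof.* Suppose not. We show that the switch must then stay close to its own equilibria, and that following them would require the last wheel to run backward.

*Step 1: the utilities are small.* Let $\bar v=\langle y,v\rangle/k$. The gap equals $(\max v-\bar v)/(4k)$, so $\max v-\bar v\le\gamma/k^2$ at all late times. Since $\Psi$ is a homogeneous quadratic and $\mathbf Z$ is antisymmetric, $\bar v=2\Psi/k=O(\beta/k)$. Also,
$$
\sum_ay(a)\big(\max v-v(a)\big)=k(\max v-\bar v)\le\gamma/k .
$$
Thus every coordinate of $v$ is at most $O(\gamma/k)$, and $|v(a)|=O(\gamma/k)$ at heavy positions.

*Step 2: the switch coordinates rise slowly.* Projection onto the simplex has the form
$$
y^{(t+1)}=\big[y^{(t)}+\eta\big(v(y^{(t)})-\lambda_t\mathbf 1\big)\big]_+
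$$
for a scalar $\lambda_t$. The $k$ positions $a_1,\dots,a_k$ keep positive mass after the step, so each moves by $\eta(v_j(a_j)-\lambda_t)$. By Step 1,
$$
|\lambda_t|\le O(\gamma/k)+r_t/\sqrt k .
$$
Consider any late interval of $\lfloor k^{1/4}/\eta\rfloor$ steps. By (5) and the Cauchy–Schwarz inequality, $\sum\eta r_t=O(\gamma k^{1/8})$ on this interval. Hence $\sum\eta|\lambda_t|=O(\gamma k^{-3/8})$. It follows that the total upward movement of $w_1$ and $w_2$ on the interval is $O(\gamma k^{-3/8})$. The quantities $\alpha$ and $\mu_k$ vary by $O(\gamma k^{1/8})=O(1/k)$.

*Step 3: the switch is almost in equilibrium.* The utilities of the switch coordinates are
$$
\nu_1=\gamma\alpha-w_1-2w_2,\qquad\nu_2=\gamma(3\mu_k-\alpha)-w_2-2w_1 .
$$
We claim that $\min\{w_i,-\nu_i\}\le\gamma k^{-1/8}$ for $i=1,2$ at all late times. Suppose this fails at time $t$. By Step 2, we then have $w_i\ge\frac12\gamma k^{-1/8}$ and $\nu_i\le-\frac12\gamma k^{-1/8}$ throughout the preceding $\lfloor k^{1/4}/\eta\rfloor$ steps. The coordinate $w_i$ is never clipped during these steps, so it falls by at least $\frac14\gamma k^{1/8}-O(\gamma k^{-3/8})$. This contradicts $w_i=O(\gamma)$.

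Together with Step 1, the claim gives $|\min\{w_i,-\nu_i\}|=o(\gamma)$. Together with Step 2, it shows that each $w_i$ changes by $o(\gamma)$ per step.

Let $\omega_i=w_i/\gamma$. The triple $(\omega_1,\omega_2,\alpha)$ lies in a fixed bounded set. By compactness, it is within $o(1)$ of a solution of
$$
\min\{\omega_1,\ \omega_1+2\omega_2-\alpha\}=\min\{\omega_2,\ \omega_2+2\omega_1-3+\alpha\}=0,\qquad0\le\alpha\le3 .
$$
The solutions form three segments:

| $(\omega_1,\omega_2)$ | Range of $\alpha$ | $D=\omega_1-\omega_2$ |
|---|---|---|
| $(0,\ 3-\alpha)$ | $[0,2]$ | $\alpha-3\in[-3,-1]$ |
| $(2-\alpha,\ \alpha-1)$ | $[1,2]$ | $3-2\alpha\in[-1,1]$ |
| $(\alpha,\ 0)$ | $[1,3]$ | $\alpha\in[1,3]$ |

On this set, $\alpha$ is a continuous function of $D$. It equals $2$ at $D=-1$ and $1$ at $D=1$.

*Step 4: the contradiction.* By (H1), all but $O(\beta)$ of the mass of wheel $k$ is within one position of $h_k$. Therefore
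$$
\big|\,\alpha-0.06\,|\langle h_k\rangle|\,\big|\le0.06+o(1).\tag{8}
$$
The height $h_k$ tends to infinity in steps of size at most one. Choose a late time $t_1$ at which it is a multiple of $100$, and measure $h_k$ from that value. Let $t_4$ be the first later time with $h_k=50$. By Lemma B.4, $-3\le h_k\le50$ on $[t_1,t_4]$.

By (8), $\alpha\le0.07$ at $t_1$ and $\alpha\ge2.93$ at $t_4$. So $D<-2$ at $t_1$ and $D>2$ at $t_4$. As $D$ changes by $o(1)$ per step, there are times $t_1<t_2<t_3<t_4$ with $D=-1+o(1)$ at $t_2$ and $D=1+o(1)$ at $t_3$.

Then $\alpha=2+o(1)$ at $t_2$ and $\alpha=1+o(1)$ at $t_3$. By (8), $h_k^{(t_2)}\ge33$ and $h_k^{(t_3)}\le17$. This contradicts Lemma B.4. ∎

*Proof of Theorem 4.2.* Take
$$
k=\Big\lfloor\frac{m-2}{100}\Big\rfloor,\qquad\beta=\min\Big\{\frac{\delta}{50}\Big(\frac32\Big)^{k-3},\ k^{-3}\Big\}.
$$
The entries of $\mathbf M$ lie in $[-3,3]$, so the payoffs lie in $[-1,1]$. The two payoff matrices differ from the symmetric matrix $\nabla^2\Psi/4$ by $\pm\zeta\mathbf Z/4$. The entries of $\mathbf Z$ are at most $50$ in absolute value and $25\zeta\le\delta$, so the game is $\delta$-near-potential.

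Pad the game to $m$ actions, giving both players $-1$ whenever either uses a new action. This preserves symmetry and the near-potential property. The new actions have the lowest utility, so if they start with probability zero they keep it, and the gap is unaffected.

Let both players start with probability $1/k$ on position $0$ of each wheel. Since $(3/2)^{1/200}>2^{1/400}$, Proposition B.5 gives, for all sufficiently large $m$,
$$
\limsup_{t\to\infty}\operatorname{gap}(x^{(t)})\ge\frac{\sqrt\beta}{4k^3}\ge\min\{2^{m/400}\sqrt\delta,\ m^{-5}\}.\qquad∎
$$
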